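\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title{A short proof that the saddlepoint approximation factors over sample paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  Goodman showed that, for a recursively compounded process, the saddlepoint approximation for a whole sample path equals the product of the saddlepoint approximations for its successive steps, each conditioned on the past.
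  We give a short proof of this theorem, including the assertion that the two approximations are defined for the same paths.

  The argument splits off the last step.
  One conditional expectation matches the numerators, and one row operation on a Hessian matrix matches the denominators.
  The cumulant generating function of the whole path is never computed, and no tilted processes or relative entropies are needed.
\end{abstract}

\section{Introduction}

Let $X$ be a random column vector.
Its \emph{cumulant generating function} (CGF) is
\begin{equation}
  K_X(s)=\log\E(e^{sX})\in(-\infty,\infty],
\end{equation}
where $s$ is a row vector.
The \emph{saddlepoint approximation} to the density or mass function of $X$ at $x$ is
\begin{equation}\label{SPA}
  \hat f_X(x)=\frac{\exp\bigl(K_X(\hat s)-\hat s x\bigr)}{\sqrt{\det\bigl(2\pi K_X''(\hat s)\bigr)}},
  \qquad\text{where}\quad K_X'(\hat s)=x;
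\end{equation}
see \cite{Butler,Daniels}.
We say that $\hat f_X(x)$ is \emph{defined} if the \emph{saddlepoint equation} $K_X'(\hat s)=x$ has a solution in the interior of $\{K_X<\infty\}$ at which the Hessian $K_X''$ is non-singular.

An exact joint density is a product of conditional densities, but in general the approximation \eqref{SPA} does not obey this rule.
Goodman \cite{Goodman} discovered that it does for a large class of processes built from random sums.
The following small case displays the calculation on which our proof of his theorem rests.

\begin{example}[Two generations of a branching process]\label{ex:GW}
  Let $X_2$ be the sum of $X_1$ independent copies of an offspring variable $Y$, and suppose for simplicity that $K_{X_1}$ and $K_Y$ are finite everywhere.
  The joint CGF of $(X_1,X_2)$ is $K(s,t)=K_{X_1}(r)$ with $r=s+K_Y(t)$, and therefore
  \begin{equation}\label{GWGradient}
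    \partial_t K=K_Y'(t)\,\partial_s K.
  \end{equation}
  So the saddlepoint equations $\partial_sK=x_1$, $\partial_tK=x_2$ say that $K_{X_1}'(r)=x_1$ and $x_1K_Y'(t)=x_2$.
  These are the saddlepoint equations for $X_1$ and for $X_2$ given $X_1=x_1$.

  Now differentiate \eqref{GWGradient} at a solution.
  The second row of $K''$ turns out to be $K_Y'(t)$ times the first row, plus $(0,\,x_1K_Y''(t))$.
  Hence $\det K''=K_{X_1}''(r)\cdot x_1K_Y''(t)$, and the denominator of \eqref{SPA} factors.
  So does the numerator, because
  \[
    K(s,t)-sx_1-tx_2=\bigl[K_{X_1}(r)-rx_1\bigr]+\bigl[x_1K_Y(t)-tx_2\bigr].
  \]
\end{example}

This calculation never uses a formula for $K_{X_1}$.
We may therefore let the entire past of a process play the part of $X_1$, and doing so proves the general theorem.

The only earlier proofs that we know are the two in \cite{Goodman}.
The first and shorter one finds the joint CGF of the path by a backward induction with doubly indexed auxiliary functions \cite[Lemma~8]{Goodman}.
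It then builds a recursive change of variables for all the steps together, compares the path with a vector of independent steps \cite[Lemma~9]{Goodman}, and examines the inverse and the Jacobian of the change of variables.
The second proof shows that the class of processes is closed under exponential tilting, and computes the relative entropies and covariances of the tilted laws \cite[Section~3.4]{Goodman}.
The proof below dispenses with these constructions.
It also accounts explicitly for the points at which a CGF is infinite.

Several ingredients are not new.
The affine formula \eqref{Affine} and the conditioning step appear in \cite[(3.4) and (3.8)]{Goodman}, and our identity \eqref{Key} is the two-block form of \cite[Lemma~9]{Goodman}.
Goodman's second proof also groups the past into one block, and it ends with a covariance factorisation that corresponds to our row operation.
Conditional CGFs that are affine in the past define the compound autoregressive models of Darolles, Gourieroux and Jasiak \cite{DGJ}.
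In the theory of exponential families the same structure is called a \emph{cut} \cite{BN,BNK}, and \eqref{Gradient} expresses the linearity of regression that characterises cuts \cite{BLP}.
Our contribution is to observe that a single conditioning step, differentiated twice, already gives the theorem.

\section{Main result}

\subsection{Recursively compounded processes}

We work with the full class of processes from \cite[Definition~2]{Goodman}.
Each $X_n$ takes values in $\R^{d_n}$ and has entries $X_{n,i}$.

\begin{definition}\label{d:RC}
  The process $(X_0,\dotsc,X_N)$ is \emph{recursively compounded} if, for $1\le n\le N$, the law of $X_n$ given $X_0=x_0,\dotsc,X_{n-1}=x_{n-1}$ is that of
  \begin{equation}\label{Q}
    Q_n(x_0,\dotsc,x_{n-1})=\xi_n+\sum_{m=0}^{n-1}\sum_{i=1}^{d_m}Z_{n,m,i}(x_{m,i}).
  \end{equation}
  Here the random vector $\xi_n$ and the processes $Z_{n,m,i}$ are $\R^{d_n}$-valued, mutually independent, and independent of the past.
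  Each $Z=Z_{n,m,i}$ is of at least one of three types:
  \begin{enumerate}[label=(\alph*)]
    \item\label{walk} $(Z(z))_{z\in\Z_+}$ is a random walk with i.i.d.\ increments and $Z(0)=0$, and $X_{m,i}\in\Z_+$;
    \item\label{levy} $(Z(z))_{z\ge0}$ is a L\'evy process, and $X_{m,i}\ge0$;
    \item\label{linear} $Z(z)=cz$ for a fixed vector $c$, with no restriction on $X_{m,i}$.
  \end{enumerate}
\end{definition}

As in \cite{Goodman}, conditioning on $X_0=x_0$ means that the process is started from the constant $x_0$.

\subsection{Main result: factorisation along a sample path}

\begin{theorem}[{Goodman \cite[Theorem~3 and Remark~4]{Goodman}}]\label{T:Main}
  For a recursively compounded process started from $x_0$, and for any $x_1\in\R^{d_1},\dotsc,x_N\in\R^{d_N}$,
  \begin{equation}\label{Main}
    \hat f_{X_1,\dotsc,X_N\,\vert\,X_0=x_0}(x_1,\dotsc,x_N)
    =\prod_{n=1}^N\hat f_{X_n\,\vert\,X_0=x_0,\dotsc,X_{n-1}=x_{n-1}}(x_n).
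  \end{equation}
  The left-hand side is defined if and only if every factor on the right-hand side is defined.
\end{theorem}

\begin{remark}
  The $n$th factor is \eqref{SPA} computed from the CGF of $Q_n(x_0,\dotsc,x_{n-1})$.
  The data need not be possible values of the process.
  If, for instance, a random walk in \eqref{Q} receives a non-integer argument, the CGF is read from its formula \eqref{Affine} below.
\end{remark}

\subsection{Examples}

\begin{example}[Saddlepoint likelihoods]
  Two statistical applications are discussed in \cite{Goodman}, both involving only type~\ref{walk}.
  Pedeli, Davison and Fokianos \cite{PDF} fit integer-valued autoregressions, in which the increments are Bernoulli variables, by maximising a product of one-step approximations.
  Davison, Hautphenne and Kraus \cite{DHK} fit discretely observed birth-and-death processes, and compute both sides of \eqref{Main}.
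  By Theorem~\ref{T:Main}, the choice of side has no effect on the approximate likelihood in either model.
\end{example}

\section{Proofs}

After fixing notation, we record the CGF of a single step and then prove that this step can be split off from its past.

\subsection{Conventions for derivatives and critical points}

Gradients are column vectors.
If $g$ is a row-vector-valued function with entries $g_j$, then $g'$ is the matrix with columns $g_j'$.
For a function $\psi$ with values in $(-\infty,\infty]$, let $\Omega_\psi$ be the interior of $\{\psi<\infty\}$.
A \emph{critical point} of $\psi$ is a point of $\Omega_\psi$ at which $\psi'=0$.

We use the standard facts that a CGF $K_X$ is convex, and is smooth on $\Omega_{K_X}$ with gradient $\E(Xe^{sX})/\E(e^{sX})$.
In terms of $\psi(s)=K_X(s)-sx$, the approximation \eqref{SPA} is the value of
\begin{equation}\label{SPApsi}
  e^{\psi}\big/\sqrt{\det(2\pi\psi'')}
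\end{equation}
at a critical point with non-singular Hessian.
Such a point is a strict minimum of the convex function $\psi$, so there is at most one.

\subsection{The CGF of one step}

Take $X_0=x_0$ to be constant and drop it from the notation.
Fix $n\in\{2,\dotsc,N\}$.
Let $U$ be the column vector obtained by stacking $X_1,\dotsc,X_{n-1}$, and let $V=X_n$.

Each process $Z$ in Definition~\ref{d:RC} satisfies $K_{Z(z)}(t)=zK_{Z(1)}(t)$, where $0\cdot\infty=0$.
This is immediate for types \ref{walk} and \ref{linear}.
For type~\ref{levy} it is the standard fact that $\E(e^{tZ(z)})$ is finite for one $z>0$ if and only if it is finite for all $z>0$, and then equals $(\E(e^{tZ(1)}))^z$ \cite[Theorem~25.17]{Sato}.
Adding the CGFs of the independent terms in \eqref{Q} gives
\begin{equation}\label{Affine}
  K_{V\vert U=u}(t)=a(t)+g(t)u.
\end{equation}
Here $a$ is the CGF of $Q_n(x_0,0,\dotsc,0)$, and the entry $g_j$ of $g$ that corresponds to $U_j=X_{m,i}$ is the CGF of $Z_{n,m,i}(1)$.

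Let $J$ be the set of indices $j$ whose process is not of type~\ref{linear}.
Thus $U_j\ge0$ for $j\in J$, while $g_j$ is finite and linear for $j\notin J$.
Whenever $u_j\ge0$ for all $j\in J$, whether or not these entries are integers, \eqref{Affine} is a convex function of $t$, and $\hat f_{V\vert U=u}$ means \eqref{SPA} applied to this function.
For other $u$ we regard $\hat f_{V\vert U=u}$ as undefined.

\subsection{Proof of Theorem~\ref{T:Main}}

\begin{lemma}[Splitting off the last step]\label{L:Split}
  For all $u$ and $v$,
  \begin{equation}\label{Split}
    \hat f_{U,V}(u,v)=\hat f_U(u)\,\hat f_{V\vert U=u}(v),
  \end{equation}
  and if either side is defined then so is the other.
\end{lemma}

\begin{proof}
Assume that at least one side is defined.
Then $W=(U,V)$ or $W=U$ has a saddlepoint $\sigma$ with non-singular Hessian.
No entry of $U$ can vanish almost surely, since that would give this Hessian a zero row.
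Hence
\begin{equation}\label{Positive}
  \P(U_j>0)>0
  \quad\text{and}\quad
  u_j=\frac{\E(U_je^{\sigma W})}{\E(e^{\sigma W})}>0
  \qquad\text{for all }j\in J.
\end{equation}
The three approximations in \eqref{Split} are obtained by applying \eqref{SPApsi} to
\[
  \phi(s,t)=K_{U,V}(s,t)-su-tv,\qquad
  \alpha(r)=K_U(r)-ru,\qquad
  \beta(t)=a(t)+g(t)u-tv.
\]

\emph{Conditioning.}
If $a(t)$ and $g(t)$ are finite, then \eqref{Affine} gives $\E(e^{t(V-v)}\mid U)=e^{\beta(t)+g(t)(U-u)}$.
Multiply by $e^{s(U-u)}$ and take expectations and logarithms to obtain
\begin{equation}\label{Key}
  \phi(s,t)=\alpha(r)+\beta(t),\qquad\text{where }r=s+g(t).
\end{equation}
If instead $a(t)$ or some $g_j(t)$ is infinite, then $\phi(s,t)=\beta(t)=\infty$ by \eqref{Affine} and \eqref{Positive}.
It follows that $(s,t)\in\Omega_\phi$ if and only if $t\in\Omega_\beta$ and $r\in\Omega_\alpha$.
Indeed, for ``only if'' we vary $t$ and $s$ separately, and for ``if'' we note that the CGFs $g_j$ are finite, hence smooth, on $\Omega_\beta$.

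\emph{First derivatives.}
On $\Omega_\phi$, differentiating \eqref{Key} gives
\begin{equation}\label{Gradient}
  \nabla_s\phi=\alpha'(r),\qquad
  \nabla_t\phi=g'(t)\,\nabla_s\phi+\beta'(t).
\end{equation}
The critical points of $\phi$ are therefore exactly the points $(r-g(t),t)$ with $r$ critical for $\alpha$ and $t$ critical for $\beta$.

\emph{Second derivatives.}
Differentiate \eqref{Gradient} at such a point.
The derivatives of $g'$ are multiplied by $\nabla_s\phi=0$ and drop out.
Writing $B$ for the upper right block of $\phi''$, we get
\[
  \phi''(s,t)=
  \begin{pmatrix}
    \alpha''(r) & B\\
    g'(t)\alpha''(r) & g'(t)B+\beta''(t)
  \end{pmatrix}.
\]
Subtracting $g'(t)$ times the first block row from the second leaves a block triangular matrix, so
\begin{equation}\label{Det}
  \det\bigl(2\pi\phi''(s,t)\bigr)=\det\bigl(2\pi\alpha''(r)\bigr)\det\bigl(2\pi\beta''(t)\bigr).
\end{equation}
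Thus $\phi$ has a critical point with non-singular Hessian if and only if $\alpha$ and $\beta$ both do, and so both sides of \eqref{Split} are defined.
Their numerators agree by \eqref{Key} and their denominators agree by \eqref{Det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Main}]
When $N=1$ the two sides of \eqref{Main} are the same expression.
Otherwise, apply Lemma~\ref{L:Split} with $n=N,N-1,\dotsc,2$ in turn.
Each application splits off one factor of \eqref{Main}, and changes neither the value of the expression nor whether it is defined.
\end{proof}

\begin{thebibliography}{10}

\bibitem{BLP}
S.~K. Bar-Lev and D.~Pommeret.
\newblock A note on natural exponential families with cuts.
\newblock {\em Statist. Probab. Lett.}, 63, 2003.

\bibitem{BN}
O.~E. Barndorff-Nielsen.
\newblock {\em Information and Exponential Families in Statistical Theory}.
\newblock Wiley, Chichester, 1978.

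\bibitem{BNK}
O.~E. Barndorff-Nielsen and A.~E. Koudou.
\newblock Cuts in natural exponential families.
\newblock {\em Theory Probab. Appl.}, 40, 1995.

\bibitem{Butler}
R.~W. Butler.
\newblock {\em Saddlepoint Approximations with Applications}.
\newblock Cambridge University Press, Cambridge, 2007.

\bibitem{Daniels}
H.~E. Daniels.
\newblock Saddlepoint approximations in statistics.
\newblock {\em Ann. Math. Statist.}, 25(4):631--650, 1954.

\bibitem{DGJ}
S.~Darolles, C.~Gourieroux, and J.~Jasiak.
\newblock Structural {L}aplace transform and compound autoregressive models.
\newblock {\em J. Time Ser. Anal.}, 27:477--503, 2006.

\bibitem{DHK}
A.~C. Davison, S.~Hautphenne, and A.~Kraus.
\newblock Parameter estimation for discretely observed linear birth-and-death processes.
\newblock {\em Biometrics}, 77(1):186--196, 2021.

\bibitem{Goodman}
J.~Goodman.
\newblock The saddlepoint approximation factors over sample paths of recursively compounded processes.
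\newblock arXiv:2406.13182, 2024.

\bibitem{PDF}
X.~Pedeli, A.~C. Davison, and K.~Fokianos.
\newblock Likelihood estimation for the {INAR$(p)$} model by saddlepoint approximation.
\newblock {\em J. Amer. Statist. Assoc.}, 110(511):1229--1238, 2015.

\bibitem{Sato}
K.~Sato.
\newblock {\em L\'evy Processes and Infinitely Divisible Distributions}.
\newblock Cambridge University Press, Cambridge, 1999.

\end{thebibliography}

\end{document}
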